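# Power-Imbalance Allocation Control of Linearized Power Systems: The Price of Decoupled Control Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-area *Power-Imbalance Allocation Control* (PIAC), every control area compensates its own power imbalance, without overshoot and independently of the other areas. Large areas are cheap to operate, while small areas keep the frequency deviation low. We determine how much any other control law can improve on this trade-off.

We consider linearized lossless networks with uncorrelated load steps, a controller at every node, and quadratic costs matched to the droop coefficients. Performance is the expected integrated squared frequency deviation plus $T$ times the peak expected control cost. Let the inertia-to-droop ratios be at most $\tau$, let $g=(1+\tau/T)^{1/3}$, and let the variance-to-droop ratios differ by at most a factor $\kappa$.

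We prove that the worst-case ratio between PIAC, with its best gains and its best (not necessarily connected) areas, and the best control law is of exact order $g+\sqrt{\kappa g}$. The upper bound is independent of the size and topology of the network, and holds even against laws that are told the load steps when they occur. The lower bound is obtained with a causal linear law. For $\kappa=1$ and $\tau=0$ the worst-case ratio lies between $2$ and $1+\sqrt5$, and connected areas suffice.

## 1. Introduction

Weather-dependent generation creates power imbalances at many buses of a grid at once. Primary control absorbs them at first, at the expense of a frequency deviation. Secondary control then brings the frequency back to its nominal value, at the expense of activating reserves. Both expenses should be small.

Xi, Dubbeldam, Lin and van Schuppen [1] proposed PIAC for the secondary layer. A coordinator estimates the imbalance of its area and divides it economically among the local controllers. The estimate converges exponentially, at a rate equal to a freely chosen gain, and it is unaffected by disturbances in other areas. With one area the dispatch is globally optimal. With one area per node every disturbance is compensated where it occurs, but no reserves are shared.

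This structure is restrictive. The inputs of an area depend on a single number, and the control law uses no model of the network. One may therefore expect a centralized model-based law to be much better on a large grid. In this paper we find out how much better it can be.

We work with a linearized lossless network subject to uncorrelated load steps. Every node has a controller, whose price is inversely proportional to its droop coefficient. The performance index adds the integrated squared frequency deviation to $T$ times the peak control cost, both taken in expectation. Let $g$ and $\kappa$ be as in the abstract. Let $L$, $D$ and $\Sigma$ be the Laplacian, droop and covariance matrices, and put

$$H=\operatorname{tr}\big[\Sigma\,(gL+D/T)^{-1}\big].$$

We prove three results in this setting.

1. Every network can be divided into areas, not necessarily connected, for which the index of high-gain PIAC is at most $(g+3\sqrt{\kappa g})H$.
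2. No control law has an index below $H/5$. If all inertia-to-droop ratios equal $\tau$, an explicit causal law achieves at most $3H/2$ in the high-gain limit.
3. The resulting factor $g+\sqrt{\kappa g}$ is sharp up to absolute constants, jointly in $g$ and $\kappa$.

So, once the areas are well chosen, the size and complexity of the grid give other laws no growing advantage. Such an advantage can come only from inertia, whose oscillations PIAC does not damp, or from disturbances that are distributed differently from the reserves.

Section 2 describes the model. Section 3 states the problem and reviews earlier work. Section 4 evaluates PIAC and selects its areas. Section 5 treats arbitrary control laws, and Section 6 determines the worst-case ratio. Section 7 contains concluding remarks.

## 2. The model

The network is a connected graph $(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. Each node is a synchronous machine, with inertia $M_i>0$, or a frequency dependent device, with $M_i=0$. Each node has a droop coefficient $D_i>0$ and a secondary control input $u_i$.

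We linearize the lossless model of [1] at an operating point with $|\theta_i^*-\theta_j^*|<\pi/2$ on every line. If $B_{ij}$ is the effective susceptance, the line weights $b_{ij}=B_{ij}\cos(\theta_i^*-\theta_j^*)$ are positive. With $L$ their Laplacian, $M=\operatorname{diag}(M_i)$ and $D=\operatorname{diag}(D_i)$, the deviations satisfy

$$\dot\theta=\omega,\qquad M\dot\omega+D\omega+L\theta=p+u,\qquad \theta(0)=0,\quad M\omega(0)=0. \tag{1}$$

Here $p\in\mathbb R^n$ is a step in the power injections at $t=0$.

We write $L^+$ for the pseudoinverse of $L$, $e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. For numbers $w_i$ indexed by the nodes and a set $S\subseteq\mathcal V$, we write $w(S)=\sum_{i\in S}w_i$.

The following standard energy balance is used several times.

**Lemma 1.** *Let $\tilde D$ be diagonal and positive definite, and let $K$ be symmetric positive semidefinite. Let*

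$$\dot x=y,\qquad M\dot y+\tilde Dy+Kx=f,\qquad x(0)=0,\quad My(0)=0.$$

*(a) If $f$ is square integrable, then for all $t$,*

$$y(t)^{\top}My(t)+\int_0^t y^{\top}\tilde Dy\le\int_0^t f^{\top}\tilde D^{-1}f.$$

*(b) If $f=K\xi$ is constant, then $y$ decays exponentially, $y^{\top}My\le\xi^{\top}K\xi$ at all times, and*

$$\int_0^\infty y^{\top}\tilde Dy=\tfrac12\xi^{\top}K\xi.$$

*Proof:* (a) The derivative of $y^{\top}My+x^{\top}Kx$ is $-2y^{\top}\tilde Dy+2y^{\top}f$. This is at most $-y^{\top}\tilde Dy+f^{\top}\tilde D^{-1}f$.

(b) The function $U=\frac12y^{\top}My+\frac12(x-\xi)^{\top}K(x-\xi)$ satisfies $\dot U=-y^{\top}\tilde Dy$. This gives the bound on $y^{\top}My$ and shows that $y$ is square integrable. Since $y$ is a finite sum of polynomials times exponentials, $y$ and $\dot y$ decay exponentially. The differential equation then gives $K(x-\xi)\to0$, so $U\to0$. The integral therefore equals $U(0)$. $\square$

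## 3. Performance of secondary frequency control

### 3.1 Problem formulation

**Assumption 1.** The steps $p_i$ are uncorrelated random variables with mean zero and variances $v_i>0$. We write $\Sigma=\operatorname{diag}(v_i)$.

**Assumption 2.** The control cost of node $i$ is $u_i^2/(2D_i)$.

Up to the choice of a cost unit, Assumption 2 says that droop control shares power economically [5]; see also [2, Remark 4.4]. It is relaxed in Remark 3.

We describe a system by two numbers $\tau\ge0$ and $\kappa\ge1$ such that

$$M_i\le\tau D_i,\qquad \frac{v_i}{D_i}\le\kappa\,\frac{v_j}{D_j}\qquad\text{for all } i,j\in\mathcal V. \tag{2}$$

Every system satisfies (2) for some $\tau$ and $\kappa$.

A *control law* is any measurable input $u(t,p)$, $t\ge0$, for which the quantity $C$ below is finite. This covers nonlinear and time-varying feedback, as well as laws that are given $p$ at time zero. Define

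$$F=\mathbb E\int_0^\infty\omega^{\top}D\omega\,dt,\qquad C=\sup_{t\ge0}\ \mathbb E\,\tfrac12u^{\top}D^{-1}u,\qquad \mathcal J=F+TC. \tag{3}$$

The frequency measure $F$ is also known as the primary control effort [6]. The peak cost $C$ charges an overshoot for the extra reserve that it needs. The weight $T>0$ has the dimension of time. Throughout the paper,

$$g=\Big(1+\frac\tau T\Big)^{1/3},\qquad q=\frac1{gT},\qquad G=(L+qD)^{-1},\qquad H=\frac1g\operatorname{tr}(\Sigma G). \tag{4}$$

Let $\mathcal J^*$ be the infimum of $\mathcal J$ over all control laws. Let $\mathcal J_{\rm PIAC}$ be its infimum over multi-area PIAC, with any areas and any gains.

**Problem 1.** Determine the order of

$$\mathcal R(\kappa,\tau,T)=\sup\frac{\mathcal J_{\rm PIAC}}{\mathcal J^*},$$

where the supremum is over all systems (1), of any size, that satisfy Assumptions 1 and 2 and the bounds (2).

### 3.2 A brief review of performance bounds

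*Analysis of given control laws.* Xi, Lin and van Schuppen [3] computed $\mathcal H_2$ norms of centralized and distributed variants of PIAC for homogeneous networks. They observed that part of the frequency deviation cannot be removed by raising the gain. Poolla et al. [7] compared the reserve costs of gather-and-broadcast control [4], distributed averaging and primal-dual control. For primary control, quadratic performance has been expressed through Laplacian spectra and effective resistances [8, 9]. These results evaluate particular laws, whereas Problem 1 involves all laws.

*Lower bounds.* Tegling et al. [10] proved limitations of local dynamic feedback on regular lattices. Those limitations arise from restricted information. The bound in Section 5 holds on every graph and under full information, and arises from the cost of control.

*Control areas.* Multi-level PIAC [2] couples given areas by a consensus on their marginal costs. The scheme of Ekomwenrenren et al. [11] estimates and corrects imbalances within small areas. To our knowledge, no earlier result compares area-based control with the best of all control laws.

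*Graph partitions.* Alev et al. [12] partition graphs into sets of small effective resistance diameter. We use random rooted spanning forests [13, 14] instead. Pilavcı et al. [15] showed that averaging a signal over the trees of such a forest gives an unbiased estimate of its Tikhonov smoothing. Their identity is the starting point of Section 4.2, because economic dispatch within areas is an averaging of the same kind.

## 4. Multi-area Power-Imbalance Allocation Control

### 4.1 Performance for given areas

For the system (1) and the costs of Assumption 2, the law of [1, Section 4.2] reads as follows.

**Definition 1 (PIAC).** Let $\mathcal P$ be a partition of $\mathcal V$. In area $S\in\mathcal P$, with gain $k_S>0$ and $\eta_S(0)=0$,

$$\dot\eta_S=\sum_{i\in S}\big(D_i\omega_i+(L\theta)_i\big),\qquad u_S=-k_S\Big(\sum_{i\in S}M_i\omega_i+\eta_S\Big),\qquad u_i=\frac{D_i}{D(S)}u_S\quad(i\in S). \tag{5}$$

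The sum of $(L\theta)_i$ over $S$ is the deviation of the power exported by the area. The definition does not require $S$ to be connected. As in [1], summing (1) over $S$ gives $\dot u_S=-k_S(p(S)+u_S)$, so that

$$u_S(t)=-(1-e^{-k_St})\,p(S). \tag{6}$$

To evaluate PIAC, assign to node $i$ the point $z_i=(L^+)^{1/2}e_i$. Then $\|z_i-z_j\|^2$ is the effective resistance between $i$ and $j$. For positive weights $w_i$, let

$$c_S^w=\frac1{w(S)}\sum_{i\in S}w_iz_i,\qquad V_w(S)=\sum_{i\in S}w_i\|z_i-c_S^w\|^2.$$

For every point $c$,

$$\sum_{i\in S}w_i\|z_i-c\|^2=V_w(S)+w(S)\|c-c_S^w\|^2. \tag{7}$$

Finally, put

$$\rho(S)=\frac{v(S)}{D(S)},\qquad Q(S)=\sum_{i\in S}v_i\|z_i-c_S^D\|^2.$$

**Theorem 1.** *Under Assumptions 1 and 2, the closed-loop system (1), (5) has the following properties for all gains, where the sums run over $S\in\mathcal P$:*

*(a) $C=\frac12\sum\rho(S)$;*

*(b) $|\sqrt F-\sqrt{F_\infty}|\le\sqrt{C/k}$, where $F_\infty=\frac12\sum Q(S)$ and $k=\min k_S$;*

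*(c) $F\ge\frac12\sum V_v(S)$.*

*Proof:* (a) We have $\sum_{i\in S}u_i^2/D_i=u_S^2/D(S)$. By (6), $\mathbb E\,u_S^2$ increases to $v(S)$.

(b) Write $\pi_S^w=\sum_{i\in S}w_ie_i/w(S)$. By (6),

$$p+u=f+\sum_Se^{-k_St}p(S)\pi_S^D,\qquad f=\sum_S\sum_{i\in S}p_i(e_i-\pi_S^D).$$

Since $\mathbf 1^{\top}f=0$, Lemma 1(b) applies with $K=L$ and $\xi=L^+f$. The value of $F$ for the response to $f$ alone is therefore $\frac12\mathbb E f^{\top}L^+f=F_\infty$. By Lemma 1(a), its value for the response to the decaying term is at most $\sum\rho(S)/(2k_S)\le C/k$. The claim follows from the triangle inequality.

(c) Decompose $p$ instead as

$$p=f'+\sum_Sp(S)\pi_S^v,\qquad f'=\sum_S\sum_{i\in S}p_i(e_i-\pi_S^v).$$

For each area, $\mathbb E[p(S)f']=\sum_{i\in S}v_i(e_i-\pi_S^v)=0$. By (6), $\omega(t)$ is the response to $f'$ plus a linear function of the sums $p(S)$. These two parts are uncorrelated. Hence Lemma 1(b) gives

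$$F\ge\tfrac12\mathbb E f'^{\top}L^+f'=\tfrac12\sum V_v(S).\qquad\square$$

As the gains grow, the index of PIAC thus tends to

$$\mathcal J_\infty(\mathcal P)=\frac12\sum_{S\in\mathcal P}\big(Q(S)+T\rho(S)\big). \tag{8}$$

Large gains are not essential. If all $k_S\ge1/T$, then (b) gives $F\le2F_\infty+2TC$, and so $\mathcal J\le3\mathcal J_\infty(\mathcal P)$.

### 4.2 Selection of the areas

Both (8) and $H$ are linear in $\Sigma$. In this subsection we therefore scale the variances so that

$$1\le v_i/D_i\le\kappa,\qquad i\in\mathcal V. \tag{9}$$

The disturbances of an area are centered at $c_S^v$, while economic dispatch compensates them at $c_S^D$. For large $\kappa$ these points can be far apart. We deal with this by drawing a forest whose weights mix $D$ and $v$, and then splitting some of its trees. The random forest is defined in the Appendix.

**Procedure 1.**

(i) Set $\mu=\sqrt{\kappa/g}$ and $w_i=D_i+v_i/\mu$.

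(ii) Draw a random spanning forest with root weights $qw_i$.

(iii) If the node set $S$ of a tree has $\rho(S)\le\mu$, make it an area.

(iv) Otherwise, make an area of each nonempty set

$$S_j=\{i\in S:\ 2^{-j-1}\kappa<v_i/D_i\le2^{-j}\kappa\},\qquad j=0,1,\dots$$

**Theorem 2.** *Let the system (1) satisfy Assumptions 1 and 2 and the bounds (2).*

*(a) For the areas of Procedure 1, the mean of $\mathcal J_\infty(\mathcal P)$ is at most $(g+3\sqrt{\kappa g})H$.*

*(b) For the connected areas formed by the trees of a random forest with root weights $qD_i$, the mean of $\mathcal J_\infty(\mathcal P)$ is at most $\frac12(1+\kappa g)H$.*

*In each case some fixed partition satisfies the bound, and hence so does $\mathcal J_{\rm PIAC}$.*

The proof uses two lemmas. The first evaluates the forest, and the second controls steps (iii) and (iv). We write $\mathbf E$ for the mean over the forest.

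**Lemma 2.** *Let $w_i>0$, $W=\operatorname{diag}(w_i)$ and $G_w=(L+qW)^{-1}$. The trees $S$ of the random forest with root weights $qw_i$ satisfy*

$$\mathbf E\sum_S\frac{v(S)}{w(S)}=q\operatorname{tr}(\Sigma G_w),\qquad \mathbf E\sum_SV_w(S)=\operatorname{tr}(WG_w)-\frac1q.$$

*Proof:* The first identity follows from (A.1) with $i=j$. For the second, note that

$$V_w(S)=\sum_{i\in S}w_iL^+_{ii}-\frac1{w(S)}\sum_{i,j\in S}w_iw_jL^+_{ij}.$$

By (A.1) and $I-qWG_w=LG_w$,

$$\mathbf E\sum_SV_w(S)=\operatorname{tr}\big[(I-qWG_w)WL^+\big]=\operatorname{tr}(G_wWL^+L).$$

Now use $L^+L=I-\mathbf 1\mathbf 1^{\top}/n$ and $G_wW\mathbf 1=\mathbf 1/q$. $\square$

**Lemma 3.** *Let $\mu$ and $w$ be as in Procedure 1. For every nonempty $S\subseteq\mathcal V$, the areas $S'$ obtained from $S$ in steps (iii) and (iv) satisfy*

$$\sum\rho(S')\le\frac{4\kappa}\mu\,\frac{v(S)}{w(S)},\qquad \sum Q(S')\le2\mu V_w(S).$$

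*Proof:* We have $\mu\le\kappa$ and $v(S)/w(S)=\rho(S)/(1+\rho(S)/\mu)$.

First, let $\rho(S)\le\mu$, so that $S$ is kept. Then $\rho(S)\le2v(S)/w(S)$, which gives the first bound.

Put $\delta=\|c_S^v-c_S^D\|^2$. By (7), $Q(S)=V_v(S)+v(S)\delta$. The point $c_S^w$ is the mean of $c_S^D$ and $c_S^v$ with weights $D(S)$ and $v(S)/\mu$. Applying (7) at this point, once for $D$ and once for $v$, gives

$$V_w(S)=V_D(S)+\frac{V_v(S)}\mu+\frac{v(S)\,\delta}{\mu+\rho(S)}\ \ge\ \frac{Q(S)}{2\mu}.$$

Second, let $\rho(S)>\mu$. Then $v(S)/w(S)>\mu/2$, while $\sum_j\rho(S_j)\le\sum_j2^{-j}\kappa\le2\kappa$. This gives the first bound.

For the second bound, use (7), the definition of $S_j$, and $v_i\le\mu w_i$:

$$Q(S_j)\le2^{-j}\kappa\,V_D(S_j)\le2^{-j}\kappa\sum_{i\in S_j}D_i\|z_i-c_S^w\|^2\le2\mu\sum_{i\in S_j}w_i\|z_i-c_S^w\|^2.$$

Summing over $j$ completes the proof. $\square$

*Proof of Theorem 2:* By (4) and (9),

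$$\operatorname{tr}(DG)\le\operatorname{tr}(\Sigma G)=gH,\qquad Tqg=1.$$

If $W\succeq D$, then $G_w\preceq G$. For the weights of Procedure 1, Lemma 2 therefore yields

$$T\,\mathbf E\sum_S\frac{v(S)}{w(S)}\le H,\qquad \mathbf E\sum_SV_w(S)\le\Big(1+\frac1\mu\Big)gH. \tag{10}$$

Combining (8), (10) and Lemma 3,

$$\mathbf E\,\mathcal J_\infty\le\Big(\frac{2\kappa}\mu+(\mu+1)g\Big)H=(g+3\sqrt{\kappa g})H.$$

This proves (a).

For (b), take $w_i=D_i$. Lemma 2 gives $T\,\mathbf E\sum\rho(S)=H$. Since $Q(S)\le\kappa V_D(S)$, it also gives $\mathbf E\sum Q(S)\le\kappa gH$. $\square$

**Remark 1.** Step (iv) can produce disconnected areas. They can be avoided by giving up exact economic dispatch inside the areas. Keep every tree of step (ii), and use the participation factors $w_i/w(S)$ in (5). Since $w_i/D_i\le1+\kappa/\mu$ and $v_i\le\mu w_i$, the computation in Theorem 1 gives

$$2C\le\Big(1+\frac\kappa\mu\Big)\sum\frac{v(S)}{w(S)},\qquad 2F_\infty\le\mu\sum V_w(S).$$

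By (10), the mean high-gain index is then at most $\frac12(1+g+2\sqrt{\kappa g})H$.

## 5. Performance analysis of arbitrary control laws

A general law has options that PIAC lacks. It can damp oscillations, and it can spend the same peak budget on different modes at different times. A steady-state argument therefore does not bound $\mathcal J^*$. The next theorem accounts for all such options.

**Theorem 3.** *Let the system (1) satisfy Assumptions 1 and 2, and let $M\preceq\tau D$.*

*(a) Every control law has $\mathcal J\ge H/5$. If $\tau=0$, then $\mathcal J\ge H/(1+\sqrt5)$.*

*(b) If $M=\tau D$, then $\mathcal J^*\le3H/2$, and $\mathcal J^*\le H/2$ if moreover $\tau=0$. These bounds hold already for the infimum over causal linear laws that restore the nominal frequency.*

For uniform inertia-to-droop ratios, $H$ is thus the optimal performance up to absolute constants. Inertia acts on it as if every line were stronger by the factor $g$.

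The proof of (a) compares the controlled system with an uncontrolled one whose droop coefficients are multiplied by $\gamma$.

**Lemma 4.** *Let $M\preceq\tau D$, $\alpha>0$ and $\gamma>1$. For every $p\in\mathbb R^n$ and every locally square integrable input, the solution of (1) satisfies*

$$\int_0^\infty e^{-2\alpha t}\Big(\omega^{\top}D\omega+\frac{u^{\top}D^{-1}u}{\gamma^2-1}\Big)dt\ \ge\ \frac{p^{\top}\big(L+\alpha(\gamma+\alpha\tau)D\big)^{-1}p}{2(\gamma+2\alpha\tau)}. \tag{11}$$

*Proof:* Multiply $\theta$ and $\omega$ by $D^{1/2}$, and $p$ and $u$ by $D^{-1/2}$. This reduces the claim to the case $D=I$, with $M\preceq\tau I$ diagonal and $L$ symmetric positive semidefinite.

We may assume that the left side of (11) is finite. Then $e^{-\alpha t}\omega$ and $e^{-\alpha t}u$ are square integrable. So is $e^{-\alpha t}\theta$, which is the convolution of $e^{-\alpha t}\omega$ with $e^{-\alpha t}$. By (1), so is $e^{-\alpha t}M\dot\omega$. The Laplace transforms on the line $s=\alpha+\mathrm i\nu$ therefore satisfy, for almost every $\nu$,

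$$Z\hat\omega-\hat u=p/s,\qquad Z=sM+I+L/s.$$

On this line $Z+Z^*\succeq2I$. Hence $Y=Z+(\gamma-1)I$ satisfies

$$YY^*=ZZ^*+(\gamma-1)(Z+Z^*)+(\gamma-1)^2I\ \succeq\ ZZ^*+(\gamma^2-1)I.$$

It follows that $Y$ is invertible, and that the $n\times2n$ matrix $Y^{-1}\big[\,Z,\ -\sqrt{\gamma^2-1}\,I\,\big]$ has norm at most one. Applying this matrix to the stacked vector $(\hat\omega,\ \hat u/\sqrt{\gamma^2-1})$ gives

$$\|\hat\omega\|^2+\frac{\|\hat u\|^2}{\gamma^2-1}\ \ge\ \|(sY)^{-1}p\|^2. \tag{12}$$

Next, $sY=-\nu^2M+\mathrm i\nu\tilde D+K$, where

$$\tilde D=\gamma I+2\alpha M,\qquad K=L+\alpha\gamma I+\alpha^2M\succ0.$$

So $(sY)^{-1}p$ is the Fourier transform of the function $y$ in Lemma 1(b) with $f=p$. By (12) and Plancherel's theorem, the left side of (11) is at least

$$\int_0^\infty\|y\|^2\ \ge\ \frac1{\gamma+2\alpha\tau}\int_0^\infty y^{\top}\tilde Dy=\frac{p^{\top}K^{-1}p}{2(\gamma+2\alpha\tau)}.$$

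Finally, $K\preceq L+\alpha(\gamma+\alpha\tau)I$. $\square$

*Proof of Theorem 3:* (a) Take $\alpha=1/((\gamma^2-1)T)$. The expectation of the left side of (11) is then at most $F+TC$.

Choose $\gamma=\sqrt{1+2g^2}$. Since $\tau/T=g^3-1$,

$$\alpha=\frac1{2g^2T},\qquad \alpha\tau=\frac g2-\frac1{2g^2}.$$

We also have $\gamma\le\frac{3g}2+\frac1{2g^2}$. This follows by squaring, because $\frac{g^2}4+\frac3{2g}\ge\sqrt{3g/2}>1$. Therefore

$$\gamma+\alpha\tau\le2g,\qquad \gamma+2\alpha\tau\le\tfrac52g,\qquad \alpha(\gamma+\alpha\tau)\le q.$$

The expectation of the right side of (11) is thus at least $\operatorname{tr}(\Sigma G)/(5g)=H/5$.

If $\tau=0$, choose $\gamma=(1+\sqrt5)/2$ instead. Then $\gamma^2-1=\gamma$ and $\alpha\gamma=1/T=q$. The bound becomes $H/(2\gamma)=H/(1+\sqrt5)$.

(b) Estimate the step at each node, as in the decentralized form of PIAC [1]. Share the estimates through $G$ and add damping:

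$$\tilde p=k(M\omega+\eta),\qquad \dot\eta=D\omega+L\theta-u-\tilde p,\qquad u=-qDG\tilde p-(g-1)D\omega, \tag{13}$$

with $\eta(0)=0$. By (1), $\tilde p=(1-e^{-kt})p$. With $\xi=Gp$, the closed-loop system is

$$M\dot\omega+gD\omega+L\theta=L\xi+e^{-kt}qD\xi.$$

By Lemma 1, $\omega$ is square integrable. Being a finite sum of polynomials times exponentials, it tends to zero.

Put $\ell=\mathbb E\,\xi^{\top}L\xi$ and $d=q\,\mathbb E\,\xi^{\top}D\xi$, so that $\ell+d=gH$. By Lemma 1(a), the effect of the decaying input vanishes as $k\to\infty$. Lemma 1(b) then gives

$$\lim_{k\to\infty}F=\frac\ell{2g}\le\frac H2,\qquad \limsup_{k\to\infty}\ \sup_t\ \mathbb E\,\omega^{\top}M\omega\le\ell.$$

Let $\tau>0$. From (13),

$$\tfrac12u^{\top}D^{-1}u\le q^2\xi^{\top}D\xi+(g-1)^2\omega^{\top}D\omega.$$

Using $M=\tau D$, we obtain

$$\limsup_{k\to\infty}TC\le\frac dg+\frac{(g-1)^2}{g^3-1}\,\ell\le\frac{d+\ell}g=H.$$

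Hence $\mathcal J^*\le3H/2$.

If $\tau=0$, then $g=1$ and $TC=d/2$. The index then tends to $(\ell+d)/2=H/2$. $\square$

## 6. Comparison of PIAC with the optimal control law

We can now solve Problem 1.

**Theorem 4.** *For the systems of Problem 1, and for all $\kappa\ge1$, $\tau\ge0$ and $T>0$,*

$$\frac{g+\sqrt{\kappa g}}{12}\ \le\ \mathcal R(\kappa,\tau,T)\ \le\ 5g+15\sqrt{\kappa g}.$$

*Moreover, $2\le\mathcal R(1,0,T)\le1+\sqrt5$, and this last upper bound holds with connected areas. The lower bounds remain valid if PIAC is compared only with the causal linear laws (13).*

The upper bounds follow from Theorems 2 and 3(a). For the lower bounds we use two networks with $M=\tau D$, so that Theorem 3(b) applies. By Theorem 1, PIAC with any areas and any gains has

$$\mathcal J\ge\frac12\sum_{S\in\mathcal P}\big(V_v(S)+T\rho(S)\big). \tag{14}$$

### 6.1 A complete network

Take the complete graph with $b_{ij}=1/(nT)$ and $D_i=v_i=1$. This system satisfies (2) for every $\kappa\ge1$.

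Here $L^+=T(I-\mathbf 1\mathbf 1^{\top}/n)$, so $V_v(S)=T(|S|-1)$ and $\rho(S)=1$. By (14), $\mathcal J_{\rm PIAC}\ge nT/2$. On the other hand,

$$H=T\Big(1+\frac{n-1}{g+1}\Big).$$

Applying Theorem 3(b) and letting $n\to\infty$ gives

$$\mathcal R\ge\frac{g+1}3,\qquad\text{and}\qquad \mathcal R\ge2\ \text{ if }\tau=0. \tag{15}$$

### 6.2 A star network

Suppose that $\kappa\ge g$, and let $m=\lceil\sqrt{\kappa/g}\,\rceil\le2\sqrt{\kappa/g}$. Join a center $0$ to $m$ leaves by lines of weight $1/T$. For a large number $N$, set

$$D_0=1,\quad v_0=\kappa,\qquad D_i=v_i=N\quad(1\le i\le m).$$

The center is a volatile node with expensive reserves. Its neighbors are large and have disturbances of their own.

If the center forms an area by itself, then (14) gives $\mathcal J\ge T\kappa/2$. Otherwise its area $S$ contains a leaf $i$. Since $\|z_0-z_i\|^2=T$, identity (7) gives

$$V_v(S)\ge V_v(\{0,i\})=T\frac{\kappa N}{\kappa+N}.$$

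Taking both cases together,

$$\mathcal J_{\rm PIAC}\ge\frac T2\,\frac{\kappa N}{\kappa+N}.$$

Next, $H=T\operatorname{tr}(\Sigma K^{-1})$ with $K=gTL+D$. Since $K\succeq D$, each leaf has $N(K^{-1})_{ii}\le1$. The Schur complement at the center gives

$$(K^{-1})_{00}=\Big(1+\frac{mgN}{g+N}\Big)^{-1}.$$

Therefore

$$\limsup_{N\to\infty}H\le T\Big(m+\frac\kappa{mg}\Big)\le3T\sqrt{\kappa/g},$$

and Theorem 3(b) yields

$$\mathcal R\ge\frac{\sqrt{\kappa g}}9. \tag{16}$$

If $\kappa<g$, then (16) already follows from (15). Thus $g\le3\mathcal R$ and $\sqrt{\kappa g}\le9\mathcal R$ in all cases. Adding these inequalities completes the proof of Theorem 4. $\square$

**Remark 2.** The gap cannot be closed by a better linear filter in each area. Consider any law of the form $u=-\sum_S\phi_S(t)\,p(S)$, where the vector $\phi_S(t)$ is supported on $S$ and $\mathbf 1^{\top}\phi_S(t)\to1$. The proof of Theorem 1(c) applies unchanged, and the Cauchy–Schwarz inequality gives $C\ge\frac12\sum\rho(S)$. So (14) and the lower bounds of Theorem 4 hold for all these laws.

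**Remark 3.** Suppose that the costs are $u_i^2/(2a_i)$, with $a_i\le D_i\le\chi a_i$, and let $\kappa$ bound the spread of the ratios $v_i/a_i$. Theorem 3(a) still holds, because the costs have only increased. Section 4 applies with dispatch weights $a_i$ in place of $D_i$, which increases $H$ by at most a factor $\chi$. Hence

$$\mathcal J_{\rm PIAC}\le\chi\,(5g+15\sqrt{\kappa g})\,\mathcal J^*.$$

We do not claim that the dependence on $\chi$ is sharp.

**Remark 4.** The choice of the areas matters. On a path with $b_{ij}=D_i=v_i=1$, consecutive areas of $r$ nodes give

$$\mathcal J_\infty=\frac n{2r}\Big(T+\frac{r^2-1}6\Big),$$

and by (14) no gains do better. Take $n$ to be a square and $T=n$. Then single-area PIAC ($r=n$) and decentralized PIAC ($r=1$) both have best index of order $n^2$, whereas $r=\sqrt n$ gives order $n^{3/2}$.

## 7. Conclusion

We compared multi-area PIAC with all control laws on linearized lossless networks, with uncorrelated load steps, a controller at every node and costs matched to the droop coefficients. For the index (3), PIAC with its best areas can be improved by at most a factor of order $g+\sqrt{\kappa g}$, and on some networks a causal linear law improves it by that much. Suitable areas are obtained from a random spanning forest. When $\kappa$ and $\tau/T$ are bounded, decoupled areas are therefore optimal up to a constant on networks of any size.

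Several questions remain open. We have not determined the exact value of $\mathcal R(1,0,T)$ in $[2,1+\sqrt5]$. For large $\kappa$, we attain the sharp order either with exact economic dispatch or with connected areas, but not with both at once. Nodes without controllers, correlated disturbances and large steps in the nonlinear model are not covered by Theorem 4.

## Appendix A. Preliminaries on random spanning forests

A *rooted spanning forest* is an acyclic spanning subgraph in which one node of each tree is marked as its root. Isolated nodes count as trees. Given root weights $h_i>0$, the *random spanning forest* is drawn with probability proportional to

$$\prod_{\text{lines }(i,j)\text{ of the forest}}b_{ij}\ \prod_{\text{roots }i}h_i.$$

It can be sampled by Wilson's algorithm [16], as described in [15].

**Theorem A.1** (matrix-forest theorem [13, 14]; for unequal root weights see [15, Section II-D]). *The probability that node $j$ belongs to a tree with root $i$ is*

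$$h_i\big[(L+\operatorname{diag}(h))^{-1}\big]_{ij}.$$

Given the unrooted forest, the root of a tree with node set $S$ is $i\in S$ with probability $h_i/h(S)$. Let $S(i)$ denote the node set of the tree containing $i$. For $h_i=qw_i$, Theorem A.1 then gives

$$\mathbf E\left[\frac{\mathbf 1\{j\in S(i)\}}{w(S(i))}\right]=q\,(G_w)_{ij}. \tag{A.1}$$

This is the identity behind [15, Proposition 2].
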